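# Sybil-proof and Collusion-proof Lotteries for Sufficiently Risk-averse Agents in Query Incentive Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When the agents of a query incentive network are risk neutral, no mechanism can reward everyone on the winning path and resist both Sybil attacks and collusion. We determine how much risk aversion removes this obstacle. The task owner may pay correlated nonnegative lotteries, and the agents share a known concave utility $u$ and cannot insure with outsiders. A mechanism with all three properties for every path length, with a budget that may grow with the length, exists if and only if $\liminf_{y\to\infty}u(2y)/u(y)=1$. Under constant relative risk aversion $\gamma$, this means $\gamma\ge1$. Suppose the depth is at most $h$ and every reward must be worth one sure unit of money. Then the optimal budget is $2^{2^{\Theta(h)}}$ for $\gamma=1$, $2^{\Theta(h)}$ for $1<\gamma<2$, and $\Theta(h^{\gamma/(\gamma-1)})$ for $\gamma\ge2$. If truthful coalitions are also assumed to pool their rewards, a second mechanism has a polynomial budget for every $\gamma>1$. It stops any group of consecutive agents from gaining by presenting a different number of identities.

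## 1 Introduction

A bird in the hand, the saying goes, is worth two in the bush. People who seek help through their social networks deal with agents who think this way, yet the theory of referral rewards usually treats those agents as risk neutral.

In a query incentive network, a task owner (she) sends a question to her friends. Each agent (he) answers it or passes it on, and the agents on the path to the chosen solver are paid. The owner wants every one of them to have a stake in the search, and she faces two obstacles.

The first is the Sybil attack, in which one agent poses as a chain of several. The second is collusion, in which a chain of agents poses as one. Each manipulation is the reverse of the other, so a mechanism that deters both must leave a risk-neutral agent exactly indifferent to them. This forces the rewards of all intermediaries to zero (Nath et al. 2012; Zhang, Zhang, and Zhao 2020; Zhang and Tang 2023). These papers therefore weaken one of the two properties, or both.

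We keep both, and use a difference between the two chains that survives even though their reports are identical. A fake chain pays one person, while a real chain pays several. Suppose a single coin decides whether every identity on the path receives a large prize. A second identity then doubles the attacker's prize, whereas two colluders halve theirs. For a sufficiently risk-averse agent, the gain from doubling is smaller than the loss from halving. The winning probability can fall with the path length at a rate between the two.

We prove that, for agents with a common known concave utility $u$, positive rewards, Sybil-proofness and collusion-proofness are compatible at all path lengths exactly when $\liminf_{y\to\infty}u(2y)/u(y)=1$. We then bound the budget when the depth is at most $h$ and each reward must be worth one sure unit. The table gives the results for constant relative risk aversion $\gamma$ and for constant absolute risk aversion (CARA).

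| Utility | Possible at all lengths | Optimal budget | Polynomial budget if truthful coalitions pool |
|---|---|---|---|
| $\gamma<1$ | no | at least $2^{\Omega(h)}$ | no |
| $\gamma=1$ | yes | $2^{2^{\Theta(h)}}$ | no |
| $1<\gamma<2$ | yes | $2^{\Theta(h)}$ | yes |
| $\gamma\ge2$ | yes | $\Theta(h^{\gamma/(\gamma-1)})$ | yes |
| CARA | yes | $\Theta(h\log h)$ | yes |

The lower bounds allow arbitrary joint distributions of rewards. The constructions need no identity checks, deposits or prior on the network. They do require that agents cannot sell their lotteries to outsiders, and their budgets must grow with $h$.

Section 2 discusses related work, and Section 3 sets up the model. Section 4 proves the impossibility results and lower bounds. Sections 5 and 6 present the two mechanisms, Section 7 compares budgets numerically, and Section 8 concludes.

## 2 Literature Review

Three lines of work are relevant: query incentive networks, defenses against Sybils and collusion, and risk sharing.

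Kleinberg and Raghavan (2005) introduced query incentive networks. Cebrian et al. (2012) analyzed the split contracts that won the Red Balloon Challenge (Pickard et al. 2011). Chen et al. (2013) deter Sybils in Nash equilibrium on random trees, using the fact that a longer path is less likely to win. They leave collusion untreated.

Sybil attacks go back to Douceur (2002). Lottery trees (Douceur and Moscibroda 2007) use a random draw to select one winner. Our closest predecessors work in dominant strategies with risk-neutral agents. Nath et al. (2012) obtain exact collusion-proofness with approximate Sybil-proofness. Zhang, Zhang, and Zhao (2020) obtain exact Sybil-proofness and deter pairs, and Lemma 2 below extends their binomial inequality. Zhang and Tang (2023), whose model we follow, approximate both properties. Mazorra and Della Penna (2023) deter Sybils by shrinking a shared reward as identities multiply. Our first mechanism applies that idea to a probability.

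That a group tolerates more risk than its members is Wilson's (1968) principle, and random contracts are a classical screening device (Arnott and Stiglitz 1988). Chen, Papadimitriou, and Roughgarden (2019) found that risk aversion makes Sybil-proofness and collusion-proofness *incompatible* for block rewards paid whole to at most one miner. There, merging reduces risk. Paying many agents on a common coin removes that motive. To our knowledge, risk aversion has not previously been used to overcome the impossibility for query networks.

## 3 Preliminaries and Model

The owner is the root of a tree of depth at most $h\le\infty$. A truthful agent reports a solution if he has one and invites all his children. An agent may withhold either, or replace himself by a tree of identities, but he cannot forge a solution. The task goes to a solver of least depth, with uniform tie-breaking. A *position* $z=(i,n)$ is place $i$ on a winning path of length $n$.

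**Definition 1.** A *lottery mechanism* specifies, for each finite $n\le h$, a bounded nonnegative random vector $(X(1,n),\dots,X(n,n))$. It is drawn after all reports are final, and position $z$ receives $X(z)$. Nobody else is paid, and paths longer than $h$ earn nothing.

An agent maximizes the expected utility of the total paid to his identities. The utility $u$ is twice continuously differentiable on $[0,\infty)$, with $u(0)=0$, $u'>0$ and $u''\le0$. We write $x(z)=\mathbb E\,u(X(z))$. If $u$ is bounded, we scale it so that $\sup u=1$ and put $D=1-u$.

Money is measured in units of initial wealth. The *relative risk aversion* and the *doubling gain* are
$$R(y)=-\frac{(1+y)u''(y)}{u'(y)},\qquad \kappa(y)=\frac{u(2y)}{u(y)}-1 .$$
The function $\kappa$ is continuous, takes values in $(0,1]$, and tends to $1$ at $0$.

CARA means $u(y)=1-e^{-y}$, so that $R(y)=1+y$ and $\kappa(y)=e^{-y}$. Constant relative risk aversion (CRRA) means $R\equiv\gamma$. In that case $\kappa$ is nonincreasing, because $u(y)/(yu'(y))=\int_0^1\big(\frac{1+y}{1+sy}\big)^\gamma ds$ is nondecreasing. As $y\to\infty$, $\kappa(y)$ tends to $2^{1-\gamma}-1$ if $\gamma<1$. It is $\Theta(1/\log y)$ if $\gamma=1$ and $\Theta(y^{1-\gamma})$ if $\gamma>1$.

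A utility $v$ is *at least as risk averse* as $u$ if $v'/u'$ is nonincreasing (Pratt 1964). Then $v/u$ is nonincreasing too. Asymptotic constants may depend on $u$.

### 3.1 Properties

**Definition 2.** A mechanism

- offers *profitable opportunity* (PO) if $x(z)>0$ for all $z$;
- has the *unit guarantee* if $x(z)\ge u(1)$ for all $z$;
- has *budget* $\Pi$ if $\sum_iX(i,n)\le\Pi$ almost surely for every $n$;
- is *incentive compatible* (IC) if truthful behavior is optimal for each agent, whatever the others report.

The total paid to $k$ identities that stand in place of $z=(i,n)$ is
$$S_k(z)=\sum_{j=0}^{k-1}X(i+j,n+k-1).$$
The conditions below are imposed whenever all the paths involved have length at most $h$.

**Definition 3.** A mechanism is *Sybil-proof* (SP) if $x(z)\ge\mathbb E\,u(S_k(z))$ for all $z$ and $k$.

When $k$ consecutive agents collapse into position $z$, they choose a *sharing*. This consists of nonnegative random variables $Y_0,\dots,Y_{k-1}$ whose sum is at most $X(z)$.

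**Definition 4.** A mechanism is *collusion-proof* (CP) if no collapse and sharing raises the members' total utility. By Jensen's inequality, this says
$$\mathbb E\,u\big(X(i,n)/k\big)\le\frac1k\sum_{j=0}^{k-1}x(i+j,n+k-1).\tag{1}$$
It is *weakly CP* if no collapse and sharing makes every member strictly better off.

The weak version is modeled on that of Chen, Papadimitriou, and Roughgarden (2019). Both versions compare collusion with having no side contract, as Laffont and Martimort (1997) do. One may instead let the coalition pool its rewards even when truthful, and ask only that it never misreport its size.

**Definition 5.** A mechanism is *segment-proof* if $\mathbb E\,u(S_k(z)/k)\ge\mathbb E\,u(S_{k'}(z)/k)$ for all $z$, $k$ and $k'$.

Here $k$ agents consider presenting $k'$ identities, and the case $k=1$ is SP. For linear $u$ and deterministic rewards, SP and both versions of CP are the definitions of Zhang and Tang (2023), and segment-proofness is their conjunction.

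**Lemma 1.** *In an SP mechanism, $x(i,n)\ge\max\{x(i,n+1),x(i+1,n+1)\}$. Moreover, the mechanism is IC, even against deviations that use trees of identities.*

*Proof.* The inequality follows from SP with $k=2$.

Fix the others' reports and an agent at depth $i$. Let $n$ be the winning length when he is truthful. If there is no solver, or if $n<i$, he is never paid. Otherwise, suppose a deviation places $k$ of his identities on a winning path of length $n'$. Deleting the extra identities leaves a path to a solver, so $n'-k+1\ge n$. His utility from this path is thus at most $x(i,n'-k+1)\le x(i,n)$.

His chance of being on the winning path cannot rise either. It is already $1$ unless a solver outside his subtree has depth $n$. In that case he is paid only through solvers at depth $n$, and he cannot increase their number in his subtree. ∎

## 4 Impossibility Theorems

We first show that a doubling gain bounded away from zero has the same effect as risk neutrality.

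**Lemma 2.** *Let an SP mechanism have budget $\Pi\le\infty$, and suppose $\kappa(y)\ge\delta>0$ for $0<y\le\Pi$. Then, for every $n$,*
$$x(1,1)^{1/\delta}\ge\sum_{i=1}^n\binom{n-1}{i-1}x(i,n)^{1/\delta}.$$

*Proof.* By concavity, $yu'(y)\ge u(2y)-u(y)\ge\delta u(y)$. So $u(y)^{1/\delta}/y$ is nondecreasing on $(0,\Pi]$, which gives
$$u(y+y')\ge\|(u(y),u(y'))\|_{1/\delta}\qquad(y+y'\le\Pi).$$
The right side is a norm because $\delta\le1$. Hence SP and Jensen's inequality yield
$$x(i,n)^{1/\delta}\ge x(i,n+1)^{1/\delta}+x(i+1,n+1)^{1/\delta}.$$
Iterating proves the claim. ∎

**Theorem 1.** *Let $h=\infty$. If $\liminf_{y\to\infty}\kappa(y)>0$, or if the budget is finite, then a PO and SP mechanism is neither weakly CP nor segment-proof.*

*Proof.* In either case Lemma 2 applies with some $\delta>0$. Fix an integer $q>2/\delta$. On a path of length $n$, consider the $k=n-2q$ agents in places $q+1,\dots,n-q$. Each has utility at most
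$$x(1,1)\binom{n-1}{q}^{-\delta}=O(n^{-\delta q}).$$
Since $u$ is subadditive, even the coalition's entire truthful income would give one member utility only $O(n^{1-\delta q})=o(1/n)$.

Collapsing into $z=(q+1,2q+1)$ and sharing equally gives each member $\mathbb E\,u(X(z)/k)\ge x(z)/n$. For large $n$, this violates both properties. ∎

**Corollary 1.** *An SP mechanism with the unit guarantee needs budget at least $2^{h-1}$ for linear $u$. Under CRRA it needs $2^{\Omega(h)}$ if $\gamma<1$, and $2^{\Omega(h/\log h)}$ if $\gamma=1$.*

*Proof.* Lemma 2 with $n=h$ and $\delta=\kappa(\Pi)$ gives $u(\Pi)\ge2^{\kappa(\Pi)(h-1)}u(1)$. ∎

For more risk-averse agents, we need to measure how fast utilities must fall. For $z=(i,n)$, define
$$g(z)=\mathbb E\,[u(2X(z))-u(X(z))],$$
$$d_0(z)=x(i,n-1)-x(z)\quad(i<n),\qquad d_1(z)=x(i-1,n-1)-x(z)\quad(i>1).$$
Also put $a(y,y')=u(y+y')-u(y)$. Then
$$a(y,y')+a(y',y)\ge u(2y)-u(y).\tag{2}$$
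Indeed, the first term suffices when $y'\ge y$, and by concavity the second suffices when $y'<y$.

**Lemma 3.** *Every SP mechanism has the following properties.*

*(a) For $z=(i,n)$ and $z'=(i+1,n)$, we have $d_0(z)\ge\mathbb E\,a(X(z),X(z'))$ and $d_1(z')\ge\mathbb E\,a(X(z'),X(z))$. Hence $d_0(z)+d_1(z')\ge\max\{g(z),g(z')\}$.*

*(b) Fix $(i,n)$, and let $A_t$ be the average of $x(i+j,n+t)$ over $0\le j\le t$. There are weights $0\le\omega_{t,j}\le\frac1{2t}$ with $\sum_j\omega_{t,j}\ge\frac14$ such that*
$$A_{t-1}-A_t\ge\sum_{j=0}^{t-1}\omega_{t,j}\,g(i+j,n+t).$$

*Proof.* Part (a) follows from SP at $(i,n-1)$ and from (2). For (b), comparing coefficients shows that
$$A_{t-1}-A_t=\sum_{j=0}^{t-1}\frac{(t-j)\,d_0(i+j,n+t)+(j+1)\,d_1(i+j+1,n+t)}{t(t+1)}.$$
Apply (a) with $\omega_{t,j}=\min\{t-j,j+1\}/(t(t+1))$. Each numerator is at most $(t+1)/2$, and the numerators sum to $\lfloor(t+1)^2/4\rfloor\ge t(t+1)/4$. ∎

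**Theorem 2.** *Let $u$ be bounded and $\kappa$ nonincreasing. For large $h$, choose $K$ with $\kappa(K)=48/(h\,u(1))$. Every SP mechanism with the unit guarantee pays at least $u(1)hK/16$ in expectation on some path.*

*Proof.* Apply Lemma 3(b) at $(1,1)$. The differences $A_{t-1}-A_t$ are nonnegative and sum to at most $1$. So one of them, with $t\ge h/2$, is at most $3/h$.

On that level, positions with $g>24/h$ carry weight at most $1/8$. The others carry weight at least $1/8$, so there are at least $t/4\ge h/8$ of them. The reward $X$ of each such position satisfies
$$\mathbb E[u(X);X\le K]\le\frac{24/h}{\kappa(K)}=\frac{u(1)}2.$$
The unit guarantee and $u\le1$ now give $\Pr(X>K)\ge u(1)/2$. Summing over these positions proves the bound. ∎

Theorem 2 does not involve collusion. Below relative risk aversion two, collusion raises the budget much further.

**Theorem 3.** *Suppose $R\le\gamma$ everywhere, where $1<\gamma<2$. Every SP and CP mechanism with the unit guarantee has budget $2^{\Omega(h)}$. For $u(y)=\ln(1+y)$, the budget is $2^{2^{\Omega(h)}}$.*

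*Proof.* Since $(1+y)^\gamma u'(y)$ is nondecreasing,
$$u'(y)\le s^\gamma u'(sy)\qquad(s\ge1).\tag{3}$$
It follows that $u(y)-u(y/k)\le yu'(y)\int_1^ks^{\gamma-2}ds$ and that $u(2y)-u(y)\ge yu'(y)/4$. With $C=4/(\gamma-1)$, we obtain
$$\mathbb E\,u(X(z)/k)\ge x(z)-Ck^{\gamma-1}g(z).\tag{4}$$

Fix a constant $k$ with $8Ck^{\gamma-1}\le k-1$, and take a position $z$ on a level at most $h-k+1$. By (1) and (4),
$$x(z)-A_{k-1}\le Ck^{\gamma-1}g(z).$$
By Lemma 3(b), $x(z)-A_{k-1}\ge\frac{k-1}4g(z')$ for some $z'$ in the next $k-1$ levels. Hence $g(z')\le g(z)/2$. Repeating this from $(1,1)$, we reach a position $z^*$ with $g(z^*)\le2^{-\Omega(h)}g(1,1)$.

The unit guarantee gives $\mathbb E X(z)\ge1$, by Jensen's inequality. So every position satisfies
$$u'(0)(1+2\Pi)^{-\gamma}\le u'(2\Pi)\le g(z)\le u(\Pi)\le u'(0)\Pi.\tag{5}$$
Thus $\Pi=2^{\Omega(h)}$. For logarithmic utility, use instead $g(1,1)\le\ln2$ and $g(z^*)\ge\kappa(\Pi)u(1)=\Omega(1/\log\Pi)$. ∎

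The barrier does not come from adding up the utilities of different people. It persists when a collapse needs every member's consent.

**Theorem 4.** *Under the assumption of Theorem 3, every SP and weakly CP mechanism with the unit guarantee has budget $2^{\Omega(h^{(2-\gamma)/8})}$.*

The proof is in the Supplementary Material.

## 5 Common Jackpot Mechanism

**Mechanism 1 (Common Jackpot Mechanism, CJM).** Choose prizes $0<J_1\le J_2\le\cdots$ such that $\kappa(J_n)$ is nonincreasing. Put
$$w_1=u(J_1),\qquad w_n=\frac{w_{n-1}}{1+\kappa(J_n)},\qquad\pi_n=\frac{w_n}{u(J_n)}\in(0,1].$$
On a winning path of length $n$, toss one coin. With probability $\pi_n$, every identity on the path receives $J_n$. Otherwise nobody is paid.

Thus $x(i,n)=w_n$. All agents on the path are paid equally, so the $\rho$-split condition of Zhang and Tang (2023) holds for every $\rho<1$.

**Theorem 5.** *CJM is PO, SP and IC for every agent who is at least as risk averse as $u$.*

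*Proof.* PO is immediate. By concavity, $u(kJ)\le(1+(k-1)\kappa(J))u(J)$. For $n'=n+k-1$, monotonicity of $\kappa(J_n)$ therefore gives
$$\pi_{n'}u(kJ_{n'})\le w_{n'}\big(1+(k-1)\kappa(J_{n'})\big)\le w_n=\pi_nu(J_n).\tag{6}$$
If $v/u$ is nonincreasing, the outer inequality also holds for $v$, because $kJ_{n'}\ge J_n$. This is SP, and Lemma 1 gives IC. ∎

We can now settle the existence question.

**Theorem 6.** *For $h=\infty$, a PO, IC, SP and CP mechanism exists if and only if $\liminf_{y\to\infty}\kappa(y)=0$. In that case some CJM has these properties and the unit guarantee. It is also segment-proof, and no set of agents on the path, consecutive or not, can raise its total utility by changing its number of identities there.*

*Proof.* Necessity is Theorem 1. For sufficiency, start with $J_1=2$, and write $r_i=u(J_i)/u(\frac i{i+1}J_i)>1$. Given $J_1,\dots,J_n$, choose $J_{n+1}\ge J_n$ such that $\kappa(J_{n+1})\le\kappa(J_n)$ and
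$$1+\kappa(J_{n+1})\le r_i^{\,2^{i-n-1}}\qquad\text{for all }i\le n.$$
This is possible because $\liminf\kappa=0$. Multiplying these inequalities gives $w_i/w_n\le r_i$, that is,
$$\pi_i\,u\big(\tfrac i{i+1}J_i\big)\le w_n\qquad(i<n).\tag{7}$$
The case $i=1$ yields the unit guarantee.

Suppose $k$ agents on a path of length $n$ present $k'\ge1$ identities, so that the length becomes $n'=n-k+k'$. Under any sharing, their average utility is at most $\pi_{n'}u(k'J_{n'}/k)$.

- If $k'\ge k$, then $k'/k\le k'-k+1$, and (6) bounds this by $w_n$.
- If $k'<k$, then $k'/k\le n'/(n'+1)$, and (7) bounds it by $w_n$.

Truthful reporting gives each of them $w_n$. ∎

From relative risk aversion two onward, one prize suffices for all lengths up to $h$. We call CJM *flat* if every $J_n$ equals $J$.

**Theorem 7.** *Suppose $R(y)\ge2$ for $y\ge1$. Then $u$ is bounded. If $D(J)\le D(1)/h$, the flat CJM is CP and has the unit guarantee and budget $hJ$. One can take $J=O(h)$.*

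*Proof.* The function $(1+y)^2u'(y)$ is nonincreasing on $[1,\infty)$. So $u$ is bounded and $D(y)=O(1/y)$, which gives the last claim.

Put $\Delta=u(2J)-u(J)\le D(J)$ and $\varepsilon=\kappa(J)=\Delta/u(J)$. Since $(1+\varepsilon)^{-m}\ge1-m\varepsilon$,
$$w_n\ge u(J)-(h-1)\Delta\ge1-hD(J)\ge u(1).\tag{8}$$
For the same reason, (1) follows once we show that
$$u(J)-u(J/k)\ge(k-1)\Delta\qquad(2\le k\le h).\tag{9}$$

If $k>J$, the left side is at least $D(1)-D(J)\ge(h-1)\Delta$.

For $k\le J$, note that on $[1,\infty)$ the utility is a concave function of $\tau(y)=y/(1+y)$. Take $J\le y\le2J$ and $2\le k\le y$. Both endpoints of $[y/k,y]$ are at most the corresponding endpoints of $[J,2J]$, and $y/k\ge1$. Comparing chord slopes gives
$$\frac{u(y)-u(y/k)}{\Delta}\ge\frac{\tau(y)-\tau(y/k)}{\tau(2J)-\tau(J)}=(k-1)\frac{\tau(y)}{\tau(J)}\cdot\frac{1+2J}{k+y}\ge(k-1)\frac{1+2J}{k+y}.\tag{10}$$
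Setting $y=J$ proves (9). ∎

**Corollary 2.** *Among IC, SP and CP mechanisms with the unit guarantee, the optimal budget is $\Theta(h\log h)$ under CARA. Under CRRA it is $\Theta(h^{\gamma/(\gamma-1)})$ for $\gamma\ge2$, $2^{\Theta(h)}$ for $1<\gamma<2$, and $2^{2^{\Theta(h)}}$ for $\gamma=1$.*

*Proof.* The lower bounds are Theorems 2 and 3. For CARA and for $\gamma\ge2$, use Theorem 7 with $J=1+\ln h$ and $J=2h^{1/(\gamma-1)}-1$, respectively.

For $1\le\gamma<2$, take $J_1=2$ and choose $J_{n+1}$ so that $1+\kappa(J_{n+1})=\sqrt{1+\kappa(J_n)}$. For $n'>n$,
$$\frac{w_n}{w_{n'}}\le1+\kappa(J_n)\le1+\kappa(J_n/2)=\frac{u(J_n)}{u(J_n/2)}.$$
So $\pi_nu(J_n/2)\le w_{n'}$, which gives (1) and, at $n=1$, the unit guarantee. Finally, $\kappa(J_h)=\Theta(2^{-h})$, so the budget $hJ_h$ has the stated size. ∎

The owner need not know the utilities exactly. Write $u_\sigma(y)=u(\sigma y)$.

**Theorem 8.** *Fix $1\le\sigma<2$. Under the hypothesis of Theorem 6 or Theorem 7, CJM can be chosen to be CP for $u_\sigma$. In the second case it suffices that $D(J)\le\eta/h$, for a constant $\eta=\eta(u,\sigma)>0$. This mechanism is PO, IC, SP and weakly CP for every population whose members are at least as risk averse as $u$ and at most as risk averse as $u_\sigma$.*

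*Proof.* In Theorem 6, replace $\frac i{i+1}$ by $\max\{\frac i{i+1},\frac\sigma2\}$. Then (7) gives $\pi_nu(\sigma J_n/2)\le w_{n'}\le\pi_{n'}u(\sigma J_{n'})$ for $n'>n$, as required.

For the flat mechanism, put $\alpha=1-\sigma/2$, $\eta=\frac12\min\{\alpha,D(2/\alpha)\}$ and $y=\sigma J$. Then $u(J)\ge1-\alpha/2\ge1/2$. As in (9), it suffices to show that $u(y)-u(y/k)\ge(k-1)\Delta/u(J)$.

- If $k\ge\alpha J$, the left side is at least $D(2/\alpha)-D(J)\ge(2h-1)\Delta$.
- If $k<\alpha J$, use (10) and $\frac{1+2J}{k+y}\ge\frac2{\alpha+\sigma}=\frac1{1-\alpha/2}\ge\frac1{u(J)}$.

Now let a coalition of $k$ agents with utilities $v_j$ collapse a path of length $n'$. Every share satisfies $Y_j\le J_{n'}$, and each $u_\sigma/v_j$ is nonincreasing. Therefore
$$\sum_j\frac{\mathbb E\,v_j(Y_j)}{v_j(J_{n'})}\le\sum_j\frac{\mathbb E\,u_\sigma(Y_j)}{u_\sigma(J_{n'})}\le k\pi_{n'}.$$
Under truthful reporting each term on the left equals $\pi_{n'}$, so not all members can gain. Theorem 5 supplies the other properties. ∎

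For example, this covers CRRA agents with a common $\gamma\ge1$ and private wealth in $[1/\sigma,1]$.

With only a lower bound on risk aversion, an approximate guarantee remains. Take any bounded $u$ and the flat CJM with $D(J)\le\eta/h$, where $\eta<1$. By (8), every agent on the path with a utility $v$ at least as risk averse as $u$ obtains at least $(1-\eta)\sup v$. So SP is exact, and no collusion improves such an agent's utility by more than a factor $1/(1-\eta)$.

## 6 Interval Exclusion Mechanism

The flat CJM has two limitations. Theorem 3 prevents it from being CP with a polynomial budget when $\gamma<2$. Also, CP concerns only complete collapses, so a large coalition may still gain by dropping a single identity. Our second mechanism addresses both points when truthful coalitions pool their rewards. It makes the chance that a segment goes unpaid depend on its size only through a logarithmic term.

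**Mechanism 2 (Interval Exclusion Mechanism, IEM).** Choose a prize $J$ and put $\lambda=Ju'(J)$. On a winning path of length $n$, exclude at most one interval of places. A given interval of length $k$ is the excluded one with probability

- $\lambda\big(1+\ln\frac{k(k+2)}{(k+1)^2}\big)$ if it contains neither end of the path;
- $\lambda\big(1+\ln\frac k{k+1}\big)$ if it contains exactly one end;
- $\lambda(1+\ln n)$ if it is the whole path.

Every identity that is not excluded receives $J$.

These numbers are positive, and they sum to at most $\lambda(n(n+1)/2+\ln n)\le\lambda h^2$. We will choose $J$ so that $\lambda h^2<1$.

**Lemma 4.** *Under IEM, $\Pr(S_k(i,n)=0)=\lambda\big(i(n+1-i)+\ln k\big)$.*

*Proof.* On a path of length $N$, define
$$P(i,j)=\lambda\big(i(N+1-j)+\ln(j-i+1)\big)\qquad(1\le i\le j\le N),$$
and set $P(0,\cdot)=P(\cdot,N+1)=0$. In each of the three cases, the probability that the excluded interval is $[i,j]$ equals
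$$P(i,j)-P(i-1,j)-P(i,j+1)+P(i-1,j+1).$$
The sum over all intervals containing $[i,j]$ telescopes to $P(i,j)$. Take $N=n+k-1$ and $j=i+k-1$. ∎

**Theorem 9.** *Suppose $R(y)\ge\gamma>1$ for all large $y$. For a suitable $J$, IEM is IC and segment-proof, has the unit guarantee, and has budget $O(h^{2+4/(\gamma-1)})$.*

*Proof.* Put $\beta=\gamma-1$. The assumption implies that $u$ is bounded, and that both $D(y)$ and $yu'(y)$ are $O(y^{-\beta})$. It also gives a $y_0$ such that
$$\frac{d\ln(yu'(y))}{d\ln y}=1-\frac{y}{1+y}R(y)\le-\frac\beta2\qquad(y\ge y_0).\tag{11}$$
Take $J=Mh^{1+4/\beta}$ for a large constant $M\ge y_0$. Then $\lambda h^2=O(M^{-\beta})$. So the mechanism is well defined, and $x(z)\ge(1-\lambda h^2)u(J)\ge u(1)$.

Fix $z$, and let $k$ agents present $k'$ identities. If nobody is excluded, then $S_{k'}=k'J$. In all cases, $S_{k'}$ is either $0$ or at least $J$. Since $D(0)=1$ and $k\le h$,
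$$\big|\mathbb E\,D(S_{k'}/k)-\Pr(S_{k'}=0)-D(k'J/k)\big|\le\lambda h^2D(J/h).$$
Apply this to both $k'$ and $k$, and put $t=\ln(k'/k)$. By Lemma 4,
$$\mathbb E\,u(S_k/k)-\mathbb E\,u(S_{k'}/k)\ge\psi(t)-2\lambda h^2D(J/h),\tag{12}$$
where $\psi(t)=\lambda t+D(e^tJ)-D(J)$.

We have $\psi(0)=0$ and $\psi'(t)=\lambda-e^tJu'(e^tJ)$. For $t\ge-\ln h$, inequality (11) shows that $\psi'(t)$ has the sign of $t$, and that $|\psi'(t)|\ge\lambda(1-e^{-\beta|t|/2})$. If $k'\ne k$, then $|t|\ge1/h$, and so
$$\psi(t)\ge\lambda\int_0^{1/h}(1-e^{-\beta s/2})\,ds\ge\frac{\lambda(1-e^{-\beta/2})}{2h^2}.$$
The error term in (12) is $O(\lambda M^{-\beta}h^{-2})$, which is smaller for large $M$. Thus IEM is segment-proof, hence SP and IC. Its budget is $hJ$. ∎

Together with Corollary 1, this shows that under CRRA, segment-proofness and the unit guarantee can be achieved with a polynomial budget exactly when $\gamma>1$. For $1<\gamma<2$, the superpolynomial budgets of Theorems 3 and 4 are therefore the price of making a collapse less attractive than having no side contract at all.

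## 7 Numerical Evaluations

The table evaluates the budget $hJ$ of the flat CJM from the formulas in Corollary 2, rounded up. The first row is the lower bound of Corollary 1 for risk-neutral agents, for whom CP cannot be added at any price. All rows provide the unit guarantee.

| Agents | Properties | $h=10$ | $h=20$ | $h=30$ |
|---|---|---|---|---|
| Risk neutral | SP | 512 | 524,288 | 536,870,912 |
| CRRA, $\gamma=2$ | SP and CP | 190 | 780 | 1,770 |
| CRRA, $\gamma=3$ | SP and CP | 54 | 159 | 299 |
| CARA | SP and CP | 34 | 80 | 133 |

The prizes exceed the agents' initial wealth. Theorem 2 shows that, for large $h$, prizes of this order are needed even for SP alone.

## 8 Conclusion

The conflict between Sybil-proofness and collusion-proofness depends on how agents value risk. For a common known utility, lotteries resolve it at all path lengths exactly when the doubling gain has lower limit zero. Under CRRA, this happens from $\gamma=1$ onward. A polynomial budget becomes possible at $\gamma=2$, or at any $\gamma>1$ if truthful coalitions pool their rewards.

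Some questions remain open. We have not found the exact growth of the budget for weak CP when $1<\gamma<2$, or for segment-proofness. Our mechanisms also rely on the absence of outside insurance, since an agent who can sell his lottery at its expected value acts as if he were risk neutral. It would be useful to know how much insurance they can withstand.

## Supplementary Material: Proof of Theorem 4

Let $\mathbf e_0=(0,1)$ and $\mathbf e_1=(1,1)$, so that $d_s(z)=x(z-\mathbf e_s)-x(z)$. By Lemma 3(a) and the unit guarantee, every $d_s(z)$ lies in $[u'(2\Pi),u(\Pi)]$. By (5), so does every $g(z)$. Choose an integer $L\ge1$ with $2^L\ge u(\Pi)/u'(2\Pi)$ and $L=O(\log\Pi)$.

Suppose that $h$ is large and $L^8\le ch^{2-\gamma}$ for a small constant $c>0$. We will find a collapse that benefits every member. Put
$$m=1360L^2,\qquad\theta=\frac1{100m^3}.$$
Let $\ell$ be a multiple of $m$ in $[h/8,(h-1)/4]$, and let $\Lambda=C(2\ell+1)^{\gamma-1}/\theta$, with $C$ as in (4). For small $c$, such an $\ell$ exists and $80\Lambda L^2\le\ell$.

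**Step 1: a run of good positions.** Call $z$ *good* if, for both $s=0$ and $s=1$,
$$x(z)-x(z+m\mathbf e_s)>17\,d_s(z),\qquad x(z)-x(z+\ell\mathbf e_s)>\Lambda\,d_s(z).\tag{13}$$

Consider $t$ consecutive positions $z_1,\dots,z_t$ in direction $\mathbf e_s$, and let $\mu\ge1$. We claim that at most $\mu L$ of them satisfy $x(z)-x(z+t\mathbf e_s)\le\mu d_s(z)$. Put $F(z)=x(z)-x(z_t+\mathbf e_s)$. At each such position $F(z)\le\mu d_s(z)$, so
$$F(z-\mathbf e_s)\ge(1+1/\mu)F(z)\ge2^{1/\mu}F(z).$$
As $F$ is monotone and stays in $[u'(2\Pi),u(\Pi)]$, the claim follows.

Apply the claim to the $\ell^2$ positions $(2,3)+p\mathbf e_0+q\mathbf e_1$ with $0\le p,q<\ell$, cut into blocks of length $m$ or $\ell$ in each direction. The fraction that are not good is at most
$$2\Big(\frac{17L}m+\frac{\Lambda L}\ell\Big)\le\frac1{20L}.$$
These positions occupy fewer than $2\ell$ levels and form an interval on each. So the good ones split into at most $2\ell+\ell^2/(20L)\le\ell^2/(10L)$ runs. Some level therefore contains $9L\ge2L+4$ consecutive good positions.

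**Step 2: all good positions are flat.** Call $z$ *$s$-flat* if $d_s(z)\le\theta g(z)$. Suppose a good $z$ is neither $0$-flat nor $1$-flat, and let $2\ell+1$ agents collapse into it. Their path has length at most $4\ell+1\le h$. Each member's position is reached from $z$ by at least $\ell$ steps in one of the two directions. By Lemma 1 and (13), his truthful utility is below $x(z)-\Lambda\theta g(z)$. By (4), equal sharing gives him at least this amount, contradicting weak CP.

By Lemma 3(a), a $0$-flat position $(i,n)$ cannot be followed by a $1$-flat position $(i+1,n)$. So either the last $L+2$ positions of our run are all $0$-flat, or the first $L+2$ are all $1$-flat. The reflection $(i,n)\mapsto(n+1-i,n)$ preserves all hypotheses and exchanges the two directions, so we may assume the former.

The values of $g$ differ by a factor of at most $2^L$. Hence there are good $0$-flat positions $(i,n)$ and $(i+1,n)$ with $G:=g(i+1,n)\ge g(i,n)/2$. Write $W_j=X(i+j,n)$ for $j=0,1,2$. Lemma 3(a) and (2) give
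$$\mathbb E\,a(W_0,W_1)\le2\theta G,\qquad\mathbb E\,a(W_1,W_2)\le\theta G,\qquad\mathbb E\,a(W_2,W_1)\ge G/2.\tag{14}$$

**Step 3: three pointwise inequalities.** For $K\ge1$ and $y,y'\ge0$,
$$u(y/K)-u(y'/K)\le K\,(u(y)-u(y'))\quad\text{if }y\ge y',\tag{15}$$
$$u(y')-u(y/K)\le K^2a(y,y'),\tag{16}$$
$$u(y/K)-u(y')\ge\frac{a(y',y)}{2K}-10K^2a(y,y').\tag{17}$$

Integrating (3) gives (15). For (16), bound $u(y')$ by $u((y+Ky')/K)$, then apply (15) and concavity.

If $y\ge2Ky'$, then $y/K\ge y'+y/(2K)$, and concavity gives (17). Otherwise, by (3),
$$a(y',y)\le yu'(y')\le2Ky'(3K)^2u'(y+y')\le18K^3a(y,y'),$$
and (17) follows from (16).

**Step 4: the profitable collapse.** Let the agents at $(i+j,n+m)$, for $0\le j\le m$, collapse into $(i,n)$. They receive $W_0$. Put $Y=\min\{W_1,W_0/6\}$. Give member $0$ the amount $W_0-3Y$, member $1$ the amount $2Y$, and each other member $Y/m$. By (16),
$$u(W_1)-u(Y)\le36\,a(W_0,W_1).\tag{18}$$

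For member $0$, concavity and (3) give
$$u(W_0)-u(W_0-3Y)\le3Yu'(W_0/2)\le3(7/3)^2\,Yu'(W_0+Y)\le17\,a(W_0,W_1).$$
So he obtains at least $x(i,n)-17d_0(i,n)$. By (13), this exceeds his truthful utility $x(i,n+m)$.

For member $1$, concavity gives $u(2W_1)-u(2Y)\le2(u(W_1)-u(Y))$. By (14) and (18),
$$\mathbb E\,u(2Y)\ge x(i+1,n)+G-144\theta G>x(i+1,n+m).$$

For a member $j\ge2$, combining (14), (15), (17) and (18) gives
$$\mathbb E\,u(Y/m)\ge x(i+2,n)+G\Big(\frac1{4m}-10m^2\theta-72m\theta\Big)>x(i+2,n)\ge x(i+j,n+m).$$

Every member gains, contradicting weak CP. Therefore $L^8>ch^{2-\gamma}$, and so $\log\Pi=\Omega(h^{(2-\gamma)/8})$. ∎
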